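# Online Multitask Classification with Shared Hidden Units: Two Extra Labels per Mistake Suffice for Diverse Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online binary classification tasks that are linear classifiers over a common, unknown layer of threshold or rectified units. Under a standard lattice assumption, a single such task cannot be learned in polynomial time. We give a polynomial-time Perceptron algorithm for adversarial sequences of instances and tasks. After each mistake, it looks at the labels that two random tasks give to the same instance. Its expected number of mistakes is bounded in terms of the hinge loss of a reference network. The bound is independent of the dimension, and polynomial in the numbers of tasks and units and in the inverse margins.

The bound requires a diversity condition on the tasks. We show that the condition holds when polynomially many tasks are drawn from an unknown, well-conditioned log-concave distribution and disagree on every instance. For centered distributions, disagreement is automatic. The result extends to any fixed depth when the tasks read all hidden units. Under the same lattice assumption, our diversity condition does not permit efficient learning from one extra label, and neither disagreement nor conditioning can be dropped.

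**Keywords:** mistake bounds, perceptron algorithm, multitask learning, neural networks, computational complexity

## 1. Introduction

A common way to learn several tasks together is to give them a shared hidden layer and a separate output unit each (Caruana, 1997). The statistical benefit is well understood: the cost of estimating the shared layer is divided among the tasks (Baxter, 2000; Maurer et al., 2016). These analyses assume that the network can be fitted to the data. For a single task and arbitrary instances, efficient learning is impossible under cryptographic assumptions (Klivans and Sherstov, 2009).

Cavallanti et al. (2010) developed multitask algorithms that are efficient and make no stochastic assumption on the instances. Their $K$ tasks are linear. They consider one protocol in which an adversary selects a task at each step, and another in which all tasks are processed together. Each task could already be learned by its own Perceptron, and they identify a factor $K$ as the largest gain to be expected from sharing.

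We ask whether, in the same worst-case setting, sharing can make an intractable problem tractable. Binary labels make this question delicate. The learner never observes a hidden unit and does not know the output weights of any task. The labels are also unchanged when the vector of hidden values is rescaled.

We show that a small amount of simultaneous feedback is enough. The starting point is an identity. If $h=\mathrm{SGN}(z)$, then for every real $h'$,

$$z\,(h-h')(1-hh')=|z|\,(h-h')^2. \tag{1}$$

The left-hand side is linear in $z$, so a Perceptron can learn it. It is antisymmetric in $(h,h')$, so it defines a symmetric zero-sum game whose equilibrium can serve as a prediction. It is quadratic in each of $h$ and $h'$, so it can be estimated from two labels and optimized over positive semidefinite matrices. These properties survive an unknown linear change of coordinates. The algorithm therefore never has to identify a hidden unit.

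### 1.1 Main Contributions

Our first result, Theorem 2, is a mistake bound for a kernel algorithm that we call the *comparison Perceptron*. The algorithm works in the adversarially chosen task protocol and asks for two extra labels per mistake. The reference network may contain threshold units with a margin and arbitrary normalized rectifiers. The bound holds under a deterministic diversity condition: some linear image of the label vector is close to an unknown, not too small, multiple of the hidden vector.

Second, we show that polynomially many random tasks are diverse. This covers Gaussian perturbations of arbitrary tasks, as long as a fraction of them is near its decision boundary on each instance (Corollary 6). It also covers every well-conditioned log-concave population, as long as the population disagrees on each instance (Theorem 7). The tasks on which the learner is tested may be worst-case. For example, any intersection of $r$ large-margin halfspaces is learned with polynomially many mistakes when it is accompanied by Gaussian tasks over the same halfspaces. When all labels are revealed and all tasks come from the population, only nearly unanimous instances can remain hard (Corollary 8).

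Third, we extend the bound to every fixed depth (Theorem 9) and give conditional lower bounds for weaker hypotheses (Proposition 10). Under the lattice assumption, the gain from sharing is thus superpolynomial among efficient algorithms.

Our polynomials have large degrees, and we make no claim about practical performance. We also leave open whether one extra label suffices for randomly drawn tasks.

Section 2 defines the protocol. Section 3 presents and analyzes the algorithm. Section 4 treats random tasks, Section 5 deeper networks, and Section 6 lower bounds.

### 1.2 Related Work

For a single task, Klivans and Sherstov (2009) prove hardness for depth-two majority circuits. Daniely and Vardi (2021) prove hardness for intersections of any superconstant number of halfspaces, assuming local pseudorandom generators. The distribution-free algorithm of Alman et al. (2026) for functions of $r$ halfspaces in $d$ dimensions takes time $2^{\sqrt d(\log d)^{O(r)}}$.

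Balcan et al. (2015) and Bairaktari et al. (2022) give efficient multitask algorithms for halfspaces that share a subspace or a set of coordinates. Such tasks are individually tractable, and sharing saves examples.

The closest results concern networks with several outputs. Bakshi et al. (2019) and Ge et al. (2019) learn two-layer rectifier networks with a full-rank output layer in polynomial time. They observe the whole real-valued output vector and assume Gaussian or symmetric instances. For arbitrary instances, the algorithm of Bakshi et al. is exponential in the number $r$ of units. Collins et al. (2024) treat binary tasks over shared threshold units, with Gaussian instances and a number of tasks exponential in $r$. They allow general output functions and a separate sample for each task. These three papers recover hidden weights or their span, whereas we only predict. Rivest and Sloan (1988) and Daniely (2026) learn deep hierarchies in which the intermediate concepts are themselves labels.

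We borrow several tools.

- Predicting with the equilibrium of an antisymmetric game is the von Neumann winner of Dudík et al. (2015). Combining it with additive updates is an instance of the approachability argument of Blackwell (1956).
- Positive semidefinite matrices of bounded trace are a standard parameter space in online learning (Warmuth and Kuzmin, 2006).
- Estimating a quadratic quantity from a few independently sampled coordinates follows Cesa-Bianchi et al. (2011).
- Lemma 5 adapts the linear estimator of one-bit compressed sensing (Plan and Vershynin, 2013). In our setting the learner cannot compute that estimator.

## 2. The Adversarially Chosen Task Protocol with Extra Labels: Preliminaries

At time $t$ an adversary, who knows the past, chooses an instance $x_t\in\mathbb R^d$ with $\|x_t\|\le1$, a task $i_t\in\{1,\dots,K\}$, and a label vector $y_t\in\{-1,1\}^K$. The learner sees $(x_t,i_t)$, predicts, and receives $y_{i_t,t}$. After a mistake it may read two more entries of $y_t$. The number of steps is bounded but arbitrary. We write $\mathcal M$ for the set of mistaken steps and $m=|\mathcal M|$.

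Let $\bar x=(1,x)/\sqrt2$, and let $\mathrm{SGN}(z)$ be $1$ if $z>0$ and $-1$ otherwise. A *reference network with parameters* $r,\Gamma,U\ge1$ has a hidden vector $h(x)=(h_0,\dots,h_r)\in\mathbb R^n$, where $n=r+1$ and $h_0=1$. Unit $j\geq 1$ has input $z_j=w_j^\top\bar x$ and is of one of two kinds.

- A *threshold unit* has $h_j=\mathrm{SGN}(z_j)$, with $\|w_j\|\le\Gamma$ and $|z_j|\ge1$ on the sequence.
- A *rectifier* has $h_j=\max\{0,z_j\}$, normalized so that $\|w_j\|\le1$. No margin is required.

Thus $1\le\|h\|\le\sqrt n$. Task $i$ has a reference vector $u_i\in\mathbb R^n$ with $\|u_i\|\le U$. The hinge losses are

$$\ell_t=\max\{0,\,1-y_{i_t,t}\,u_{i_t}^\top h(x_t)\},\qquad L=\sum_{t\in\mathcal M}\ell_t .$$

If all tasks coincide, the extra labels are useless. We therefore need some diversity. Let $\psi_t=y_t/\sqrt K$.

**Definition 1** *A sequence is $(\lambda,\delta)$-diverse for $h$ if there are a matrix $C\in\mathbb R^{n\times K}$ of spectral norm at most $1$ and real numbers $\lambda_t$ such that, for all $t$,*

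$$|\lambda_t|\ge\lambda\qquad\text{and}\qquad\|C\psi_t-\lambda_t\,h(x_t)\|\le\delta .$$

The learner knows neither $C$ nor the scales $\lambda_t$. It sees at most three entries of $\psi_t$.

Unless stated otherwise, matrices and tensors carry the Frobenius inner product and norm. Let $\mathcal Z$ be the set of positive semidefinite $K\times K$ matrices of trace at most $1$. For a symmetric matrix $Y$ we write $\bar Y$ for the pair $(1,Y)$, regarded as a vector.

## 3. The Comparison Perceptron Algorithm

The algorithm forms a guess $Z_t\in\mathcal Z$ for the matrix $Y_t=\psi_t\psi_t^\top$. It then uses $Z_t$ as the instance of an ordinary Perceptron for task $i_t$. To form the guess, it keeps a weight tensor $W$ over the features

$$\Phi(\bar x;Y,Z)=\bar x\otimes\big(\bar Y\otimes\bar Z-\bar Z\otimes\bar Y\big).$$

The number $\langle W,\Phi(\bar x;Y,Z)\rangle$ says how strongly $Y$ is preferred to $Z$. The algorithm chooses a matrix to which no other is strongly preferred. Section 3.2 shows how to find one.

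> **Initialization:** $W=0$ and $V_1=\dots=V_K=0\in\mathbb R^{K\times K}$.
>
> For $t=1,2,\dots$:
>
> 1. Receive $x_t$ and $i_t$.
> 2. Find $Z_t\in\mathcal Z$ with $\langle W,\Phi(\bar x_t;Y,Z_t)\rangle\le K^2/2$ for all $Y\in\mathcal Z$.
> 3. Predict $\mathrm{SGN}\langle V_{i_t},Z_t\rangle$ and receive $y_{i_t,t}$.
> 4. On a mistake, draw $k,k'$ independently and uniformly from $\{1,\dots,K\}$. Read $y_{k,t}$ and $y_{k',t}$. Let $\widehat Y_t$ be the symmetric part of the matrix whose only nonzero entry is $K\,y_{k,t}\,y_{k',t}$, in position $(k,k')$. Update
> $$W\leftarrow W+\Phi(\bar x_t;\widehat Y_t,Z_t),\qquad V_{i_t}\leftarrow V_{i_t}+y_{i_t,t}Z_t .$$

Figure 1: The comparison Perceptron algorithm. It has no parameters.

**Theorem 2** *Fix $r,\Gamma,U\ge1$ and $0<\lambda\le1$, and put*

$$\theta=\frac{rU^2}{\lambda^2},\qquad H=9\,\theta\,(\Gamma+\theta).$$

*Suppose that the sequence is always $(\lambda,\delta)$-diverse, with $\delta\le\lambda^2/(24H)$, for some reference network with parameters $r,\Gamma,U$. The network may be chosen in hindsight. Then the algorithm in Figure 1 satisfies*

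$$\mathbb E\,m\le\frac{8}{\lambda^2}\,\mathbb E\,L+\left(\frac{14KH}{\lambda^2}\right)^2 .$$

### 3.1 Analysis

We construct a tensor that prefers the true label matrix to any guess that is useless for prediction.

Let $c_0,\dots,c_r$ be the rows of $C$, and put $e_{ab}(Y)=c_a^\top Yc_b$. Each $e_{ab}$, and also the constant function $1$, is a linear function of $\bar Y$ of norm at most $1$. For two of these functions define

$$(f\wedge g)(Y,Z)=f(Y)g(Z)-g(Y)f(Z).$$

A *form* is a finite sum $A=\sum(\alpha^\top\bar x)\,f\wedge g$, and its *size* is $\sum\|\alpha\|$. A constant coefficient $1$ corresponds to $\|\alpha\|=\sqrt2$. Every form can be written as $A=\langle W^*,\Phi\rangle$, where $W^*=\sum\alpha\otimes f\otimes g$ has norm at most the size of $A$.

Fix a time $t$ and a matrix $Z\in\mathcal Z$, and write $h=h(x_t)$. Define

$$Q_{ab}=e_{ab}(Z),\qquad v_j=(c_j-h_jc_0)^\top Z\,(c_j-h_jc_0)=Q_{jj}-2h_jQ_{0j}+h_j^2Q_{00}.$$

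The number $v_j\ge0$ measures the error of $Z$ on unit $j$. We have $|Q_{ab}|\le1$ and $Q_{00}\ge 0$. By the Cauchy–Schwarz inequality,

$$|Q_{0j}-h_jQ_{00}|\le\sqrt{Q_{00}\,v_j}. \tag{2}$$

The *ideal value* $A^\circ$ of a form is its value at $(\bar x_t;Y_t,Z)$ after each $e_{ab}(Y_t)$ is replaced by $\lambda_t^2h_ah_b$. Since $\|C\psi_t\|\le1$ and $\delta\le1$, Definition 1 shows that each replaced number changes by at most $\delta(2+\delta)\le3\delta$. Hence

$$|A(\bar x_t;Y_t,Z)-A^\circ|\le6\delta\cdot\mathrm{size}(A). \tag{3}$$

The next lemma contains a scale-free version of (1) and its analogue for rectifiers.

**Lemma 3** *Let $\theta\ge1$ and $A_j=z_jF_j+F_j'$. For a threshold unit, take*

$$F_j=\lambda^{-2}\,(e_{0j}\wedge e_{00}+e_{0j}\wedge e_{jj}),\qquad F_j'=0.$$

*For a rectifier, take*

$$F_j=\theta\lambda^{-2}\,e_{jj}\wedge e_{00}-1\wedge e_{0j},\qquad F_j'=2\theta\lambda^{-2}\,e_{0j}\wedge e_{jj}+1\wedge e_{jj}.$$

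*If $|z_j|\ge1$ in the first case, or $|z_j|\le1$ in the second, then $A_j^\circ\ge v_j-1/(4\theta)$.*

**Proof** For a threshold unit, $h_j^2=1$ and $z_j=|z_j|h_j$. Therefore

$$A_j^\circ=\frac{\lambda_t^2}{\lambda^2}\,z_j\big(h_j(Q_{00}+Q_{jj})-2Q_{0j}\big)=\frac{\lambda_t^2}{\lambda^2}\,|z_j|\,v_j\ge v_j .$$

For a rectifier, the two terms containing $\theta$ have total ideal value

$$\theta\,\frac{\lambda_t^2}{\lambda^2}\Big(z_j(h_j^2Q_{00}-Q_{jj})+2(h_jQ_{jj}-h_j^2Q_{0j})\Big)=\theta\,\frac{\lambda_t^2}{\lambda^2}\,|z_j|\,v_j .$$

The equality follows by substituting $h_j=z_j>0$ or $h_j=0\ge z_j$.

For the other two terms we use $h_j(h_j-z_j)=0$, $2h_j-z_j=|z_j|$ and $h_j^2=|z_j|h_j$. Their total ideal value is

$$Q_{jj}-z_jQ_{0j}=v_j+|z_j|(Q_{0j}-h_jQ_{00})\ge v_j-|z_j|\sqrt{v_j},$$

by (2). Adding the two parts gives

$$A_j^\circ\ge v_j+|z_j|\big(\theta v_j-\sqrt{v_j}\big)\ge v_j-\frac1{4\theta}.\qquad\blacksquare$$

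Small errors $v_j$ are not enough, because $Z=0$ has no error at all. The proof handles this with one more form, which compares the scale of the guess with the true scale.

**Proof [Theorem 2]** Define

$$A^*=e_{00}\wedge1+U^2\sum_{j=1}^rA_j .$$

The size of $A_j$ is at most $2\Gamma/\lambda^2$ for a threshold unit and $7\theta/\lambda^2$ for a rectifier. So the size of $A^*$ is at most $\sqrt2+\theta(2\Gamma+7\theta)\le H$. Write $A^*=\langle W^*,\Phi\rangle$ with $\|W^*\|\le H$.

Fix $t\in\mathcal M$, take $Z=Z_t$, and let $v=\sum_jv_j$. By Lemma 3, the ideal value of $A^*$ is at least

$$\lambda_t^2-Q_{00}+U^2v-\frac{rU^2}{4\theta}\ge\frac34\lambda^2-Q_{00}+U^2v .$$

Inequality (3) and the assumption on $\delta$ then give

$$\langle W^*,\Phi(\bar x_t;Y_t,Z_t)\rangle\ge\frac{\lambda^2}2-Q_{00}+U^2v . \tag{4}$$

Next let $V_i^*=c_0(C^\top u_i)^\top$, so that $\|V_i^*\|\le U$. We have

$$\langle V_i^*,Z_t\rangle=(u_i^\top h)\,Q_{00}+\sum_{j=1}^ru_{i,j}(Q_{0j}-h_jQ_{00}).$$

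By (2), the last sum has absolute value at most $U\sqrt{Q_{00}v}\le(Q_{00}+U^2v)/2$. Since $y_{i_t,t}u_{i_t}^\top h\ge1-\ell_t$, we get

$$2y_{i_t,t}\langle V_{i_t}^*,Z_t\rangle\ge Q_{00}-2\ell_t-U^2v . \tag{5}$$

Add (4) and (5), and sum over $t\in\mathcal M$. Let $W$ and $V_i$ denote the final weights, and put $\widetilde W=\sum_{t\in\mathcal M}\Phi(\bar x_t;Y_t,Z_t)$. On every run,

$$\frac{\lambda^2}2m-2L\le\langle W^*,\widetilde W\rangle+2\sum_{i=1}^K\langle V_i^*,V_i\rangle\le H\|\widetilde W\|+2U\sqrt{Km}. \tag{6}$$

The last step uses $\sum_i\|V_i\|^2\le m$. This is the usual Perceptron estimate, since $\|Z_t\|\le1$.

It remains to bound $\widetilde W$. Condition on everything that precedes the draw of $k,k'$ at a mistaken step. Then $\widehat Y_t$ has mean $Y_t\in\mathcal Z$, so the increment of $W$ has mean $\Phi(\bar x_t;Y_t,Z_t)$. The squared norm of the increment is at most $2(1+K^2)(1+\|Z_t\|^2)\le8K^2$. By step 2, the conditional expected increase of $\|W\|^2$ is at most $9K^2$. Hence

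$$\mathbb E\|W\|^2\le9K^2\,\mathbb E\,m .$$

The difference $W-\widetilde W$ is a sum of martingale differences, so $\mathbb E\|W-\widetilde W\|^2\le8K^2\,\mathbb E\,m$. Consequently $\mathbb E\|\widetilde W\|\le6K\sqrt{\mathbb E\,m}$.

Taking expectations in (6) and using $2U\le H$, we obtain

$$\mathbb E\,m\le\frac4{\lambda^2}\,\mathbb E\,L+\frac{14KH}{\lambda^2}\sqrt{\mathbb E\,m}.$$

The last term is at most $\frac12\mathbb E\,m+\frac12(14KH/\lambda^2)^2$, which proves the theorem. $\blacksquare$

**Remark 4** *The extra labels may be noisy. If each of the two answers is flipped independently with probability $\zeta<1/2$, the same proof applies with $\psi_t$ and $\lambda$ multiplied by $1-2\zeta$. If an adversary flips a fraction $\zeta$ of the entries of each $y_t$, then $\delta$ increases by at most $2\sqrt\zeta$.*

### 3.2 Implementation in Dual Form

Let $s$ be the number of mistakes so far, and put $G(Y,Z)=\langle W,\Phi(\bar x_t;Y,Z)\rangle$. This function is affine in each argument, and $G(Z,Z)=0$. Since $\|W\|\le\sqrt8Ks$, it is $8Ks$-Lipschitz in $Y$ for every $Z\in\mathcal Z$. The diameter of $\mathcal Z$ is at most $\sqrt2$.

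Run projected online gradient ascent on $\mathcal Z$ for $N$ iterations. When its current iterate is $Z^{(k)}$, give it the gain function $G(\cdot,Z^{(k)})$. Its own gains are all zero. The standard regret bound (Zinkevich, 2003) shows that the average iterate $Z$ satisfies

$$\max_{Y\in\mathcal Z}G(Y,Z)\le\frac{8\sqrt2\,Ks}{\sqrt N}.$$

Thus $N=1+\lceil512s^2/K^2\rceil$ iterations implement step 2. Each projection takes one eigendecomposition of a $K\times K$ matrix.

The tensor $W$ need not be stored, because $G$ depends on the instances only through the products $\bar x_{t'}^\top\bar x_t$ with earlier mistaken instances. Each time step therefore costs $s$ inner products and time polynomial in $K$ and $s$. Any kernel bounded by $1$ may replace the inner product.

## 4. Random Tasks Are Diverse

We now let the tasks in a set $S\subseteq\{1,\dots,K\}$ have labels

$$y_{i,t}=\mathrm{SGN}\big(b_i^\top h(x_t)\big),$$

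where the vectors $b_i\in\mathbb R^n$ are drawn once and are never shown to the learner. The labels of the other tasks are arbitrary. For $0<\eta<1$ put

$$\delta_K=6\sqrt{\frac{n\ln(K+1)+\ln(1/\eta)}K}.$$

The following lemma is proved in the appendix.

**Lemma 5** *For $i\in S$, let $b_i=a_i+\rho_i\xi_i$. Assume that the triples $(a_i,\rho_i,\xi_i)$ are independent, that $\rho_i\ge0$, and that $\xi_i$ is uniform on the unit sphere and independent of $(a_i,\rho_i)$. With probability at least $1-\eta$, every unit vector $q$ satisfies*

$$\Big\|\frac1K\sum_{i\in S}\xi_i\,\mathrm{SGN}(b_i^\top q)-\varphi(q)\,q\Big\|\le\delta_K ,$$

*where $\varphi(q)$ is a number with*

$$\varphi(q)\ge\frac1K\sum_{i\in S}\mathbb E\Big[\,|\xi_i^\top q|\;\mathbb 1\big\{|a_i^\top q|<\rho_i|\xi_i^\top q|\big\}\Big].$$

Let $C$ have columns $\xi_i/\sqrt K$ for $i\in S$, and zero columns elsewhere. Its norm is at most $1$. Taking $q=h(x_t)/\|h(x_t)\|$ gives Definition 1 with $\lambda_t=\varphi(q)/\|h(x_t)\|$. The lemma is uniform in $q$, so the adversary may choose the hidden layer and the instances after seeing the $b_i$.

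### 4.1 Perturbed Tasks

**Corollary 6** *For $i\in S$, let $b_i=a_i+\nu g_i$, where the $a_i$ are arbitrary fixed vectors, $\nu>0$, and the $g_i$ are independent standard Gaussian vectors. With probability at least $1-\eta$ the following holds. If at every step at least $\kappa K$ tasks of $S$ satisfy $|a_i^\top h(x_t)|\le\nu\|h(x_t)\|$, then the sequence is $(\kappa/(4n),\delta_K)$-diverse.*

**Proof** Apply Lemma 5 with $\rho_i=\nu\|g_i\|$ and $\xi_i=g_i/\|g_i\|$. Consider a task with $|a_i^\top q|\le\nu$. Its indicator equals $1$ whenever $|g_i^\top q|>1$, an event of probability at least $1/4$. On this event $|\xi_i^\top q|\ge(1+\|g_i^\perp\|^2)^{-1/2}$, where $g_i^\perp$ is the component orthogonal to $q$. This component is independent of the event, and by Jensen's inequality the lower bound has mean at least $n^{-1/2}$. Hence $\varphi(q)\ge\kappa/(4\sqrt n)$. Finally, $\|h\|\le\sqrt n$. $\blacksquare$

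For example, suppose that half of the tasks are standard Gaussian. Then $\kappa=1/2$ on every sequence. Another task may be the intersection of all $r$ threshold units. Its reference vector $(1-r,1,\dots,1)$ has norm at most $r$ and zero hinge loss. For a suitable $K$ polynomial in $r$ and $\Gamma$, the expected number of mistakes on this task is polynomial in $r$ and $\Gamma$, even if the adversary selects it at every step.

### 4.2 Log-concave Populations

Let $\mu$ be a log-concave distribution on $\mathbb R^n$ whose covariance $\Sigma$ has smallest eigenvalue $\sigma>0$. We measure its conditioning by

$$\chi=\mathbb E_{b\sim\mu}\|b\|^2/\sigma .$$

This is at least the condition number of $\Sigma$. An instance $x$ is *$p$-contested* if each value of $\mathrm{SGN}(b^\top h(x))$ has probability at least $p$ under $\mu$. If $\mu$ is centered, Grünbaum's inequality shows that every instance is $(1/e)$-contested (see Lovász and Vempala, 2007, Section 5).

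**Theorem 7** *Let at least half of the tasks have vectors $b_i$ drawn independently from $\mu$. With probability at least $1-\eta$, for every hidden layer, every sequence of $p$-contested instances is $(\lambda,\delta_K)$-diverse, where*

$$\lambda=\frac{(p/n)^{5/2}}{2304\sqrt\chi}.$$

*Hence the bound of Theorem 2 holds on such sequences once $K$ exceeds a fixed polynomial in $r,\Gamma,U,\chi,1/p$ and $\ln(1/\eta)$.*

The proof, given in the appendix, shows that every log-concave distribution with identity covariance contains a spherically perturbed component of weight $1/2$.

### 4.3 The Simultaneous Protocol

Suppose now that all tasks receive the same instance, and that the learner predicts and then sees all $K$ labels. Call a step *divided* if each label value occurs in at least $2pK$ tasks. Call it *poor* if more than $\varepsilon K$ predictions are wrong.

**Corollary 8** *Let all tasks be drawn independently from $\mu$, over a hidden layer as in Section 2. Let $K$ exceed a fixed polynomial in $r,\Gamma,\chi,1/p,1/\varepsilon$ and $\ln(1/\eta)$. There is a polynomial-time algorithm for which the following holds with probability at least $1-\eta$ over the tasks. On every sequence, the expected number of steps that are both divided and poor is polynomial in $K,r,\Gamma,\chi,1/p$ and $1/\varepsilon$. If $\mu$ is centered and $p=1/10$, every step is divided.*

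**Proof** Predict all tasks from the same matrix $Z_t$. After a divided and poor step, choose $i_t$ uniformly among the mistaken tasks and update as in Figure 1. Ignore all other steps. The retained steps form a run of the comparison Perceptron in which every step is a mistake.

Take $\lambda$ from Theorem 7, and put $\tau=\varepsilon\lambda^2/64$ and $U=\sqrt\chi\,\tau^{-3/2}$. Let $u_i=b_i/(\tau\sqrt\sigma)$ if this vector has norm at most $U$, and $u_i=0$ otherwise. The hinge loss of task $i$ is always at most $1$. It vanishes unless

$$|b_i^\top h|<\tau\sqrt\sigma\qquad\text{or}\qquad\|b_i\|^2>\chi\sigma/\tau . \tag{7}$$

The first event has probability at most $2\tau$, because $\|h\|\ge1$ and a log-concave density of unit variance is at most $1$. The second has probability at most $\tau$ by Markov's inequality.

Halfspaces and slabs in $\mathbb R^n$ have VC dimension $O(n)$. For polynomially large $K$, uniform convergence therefore gives two properties for all $h$, with probability at least $1-\eta/2$. First, at most $4\tau K$ tasks satisfy (7). Second, the label frequencies are within $p$ of their probabilities. The second property makes every divided step $p$-contested. It also proves the last claim, since $1/e-1/10>1/5$.

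Apply Theorem 7 with $\eta/2$, and then Theorem 2. At a retained step, the conditional expectation of $\ell_t$ is at most $4\tau/\varepsilon=\lambda^2/16$. So the loss term is at most $\frac12\mathbb E\,m$, and $\mathbb E\,m\le2(14KH/\lambda^2)^2$. $\blacksquare$

## 5. Turning the Comparison Perceptron Into a Deep Classifier

In a network of depth $D$, each unit has a depth in $\{1,\dots,D\}$ and an input

$$z_j=w_j^\top\bar x+\sum_aw'_{j,a}h_a ,$$

where the sum is over units of smaller depth and $\|w_j\|,\|w_j'\|\le\Gamma$. On the sequence, threshold units satisfy $|z_j|\ge1$, and rectifiers are scaled so that $|z_j|\le1$. The vector $h$ lists the units of *all* depths. Definition 1, Corollary 6 and the diversity statement of Theorem 7 apply unchanged, with random tasks that read all of $h$.

We run $D$ copies of step 2 in sequence, with separate tensors $W_1,\dots,W_D$. Copy $l$ receives an instance $X_l$ in place of $\bar x$ and produces $Z^l\in\mathcal Z$. The instances are

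$$X_1=\bar x,\qquad X_{l+1}=X_l\otimes\bar Z^l/\sqrt2 ,$$

so that $\|X_l\|\le1$. The task Perceptrons use $X_{D+1}$ as their instance. After a mistake, all copies are updated with the same two extra labels. Inner products between these instances factor, so Section 3.2 still applies.

**Theorem 9** *For each $D$ there is a constant $c_D$ with the following property. Let $0<\lambda\le1$ and $R=2r\Gamma U/\lambda$. Suppose that the sequence is always $(\lambda,R^{-c_D})$-diverse for some network of depth $D$ with parameters $r,\Gamma,U$. Then the algorithm above satisfies*

$$\mathbb E\,m\le8\lambda^{-2D}\,\mathbb E\,L+K^2R^{c_D}.$$

**Proof** A form is now a sum of terms $(\alpha^\top X_l)(f\wedge g)(Y,Z^l)$. Size and ideal value are defined as before, and (3) still holds. Let $Q^l$ and $v_j^l$ be the quantities associated with $Z^l$. Put

$$\omega_1=1,\qquad\omega_{l+1}=\omega_lQ^l_{00},\qquad E_0=0,\qquad E_l=\omega_l\sum_{j:\ \mathrm{depth}(j)\le l}v_j^l .$$

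For a unit of depth at most $l$, let $\tilde z_j^{\,l}=z_j$ if $l=1$. For $l\ge2$, let

$$\tilde z_j^{\,l}=\omega_{l-1}\Big((w_j^\top\bar x)\,Q^{l-1}_{00}+\sum_aw'_{j,a}Q^{l-1}_{0a}\Big).$$

Both $\omega_l$ and $\tilde z_j^{\,l}$ are linear functions of $X_l$ of norm at most $2^{D+1}\Gamma$. By (2), and since all the $\omega_l$ lie in $[0,1]$,

$$|\tilde z_j^{\,l}-\omega_lz_j|\le\Gamma\sqrt{E_{l-1}}. \tag{8}$$

We claim that for each $l\le D$ and $0<\epsilon\le1$ there is a form $T_{l,\epsilon}$, of size polynomial in $R/\epsilon$, with $T_{l,\epsilon}^\circ\ge E_l-\epsilon$. The polynomial depends only on $D$.

Take $T_{0,\epsilon}=0$. For $l\ge1$, use Lemma 3 with $\theta=r/\epsilon$, and define

$$B=\sum_{j:\ \mathrm{depth}(j)\le l}\big(\tilde z_j^{\,l}F_j+\omega_lF_j'\big)(Y,Z^l).$$

The $j$-th summand equals $\omega_lA_j+(\tilde z_j^{\,l}-\omega_lz_j)F_j$. Since $\|\lambda_th\|\le2$, each product $f\wedge g$ has ideal value at most $8$ in absolute value. Thus $|F_j^\circ|\le16\theta/\lambda^2$. With $J=16r\theta\Gamma/\lambda^2$, Lemma 3 and (8) give

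$$B^\circ\ge E_l-\frac\epsilon4-J\sqrt{E_{l-1}}\ge E_l-\frac\epsilon2-\frac{J^2}\epsilon E_{l-1}.$$

The form $T_{l,\epsilon}=B+(J^2/\epsilon)\,T_{l-1,\epsilon'}$, with $\epsilon'=\epsilon^2/(2J^2)$, proves the claim.

Now set $\epsilon=\lambda^{2D}/(4U^2)$ and

$$A^*=\sum_{l=1}^D\lambda^{2(D-l)}\,\omega_l\,(e_{00}\wedge1)(Y,Z^l)+U^2\,T_{D,\epsilon}.$$

The ideal value of the first sum is at least

$$\sum_{l=1}^D\lambda^{2(D-l)}(\lambda^2\omega_l-\omega_{l+1})=\lambda^{2D}-\omega_{D+1}.$$

The size of $A^*$ is bounded by a polynomial $H'$ in $R$. If $c_D$ is large enough, (3) shows that the actual value of $A^*$ is at least

$$\lambda^{2D}/2-\omega_{D+1}+U^2E_D.$$

For task $i$, use the linear function $\omega_D\sum_au_{i,a}Q^D_{0a}$ of $X_{D+1}$, whose norm is at most $2^DU$. Multiplying (5) by $\omega_D$ shows that twice its signed margin is at least $\omega_{D+1}-2\ell_t-U^2E_D$.

The two lower bounds add up to $\lambda^{2D}/2-2\ell_t$. The norm estimates in the proof of Theorem 2 hold for each $W_l$ and for the task Perceptrons. They yield

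$$\frac{\lambda^{2D}}2\,\mathbb E\,m-2\,\mathbb E\,L\le\big(6DKH'+2^{D+1}U\sqrt K\big)\sqrt{\mathbb E\,m}.$$

Solving for $\mathbb E\,m$ as before completes the proof. $\blacksquare$

## 6. Lower Bounds for Efficient Algorithms

We assume that depth-two majority circuits of polynomial size are not PAC learnable in polynomial time. Klivans and Sherstov (2009) prove that otherwise the $\tilde O(N^{1.5})$-unique shortest vector problem in dimension $N$ can be solved in polynomial time.

In the random settings below, task 1 is arbitrary and the others are drawn from the stated population. The number $K$ may be any polynomial in the other parameters, and the guarantee need only hold with probability $2/3$ over the tasks.

**Proposition 10** *Under this assumption, none of the following settings admits a polynomial-time algorithm whose expected number of mistakes, on sequences of zero hinge loss, is polynomial in $d,K,r,\Gamma$ and $U$.*

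1. *No extra labels are given, and the population is standard Gaussian.*
2. *One extra label of the learner's choice is given at each step, and the sequence is $(K^{-1/2},0)$-diverse.*
3. *All labels are given, the population is Gaussian with identity covariance and polynomially bounded mean, and instances need not be contested.*
4. *All labels are given, and the population is a centered Gaussian with covariance of rank one.*

**Proof** Scale the Boolean cube to unit norm. A depth-two majority circuit is then a function $f(x)=\mathrm{SGN}(u^\top h(x))$ of a threshold network with polynomial parameters and $|u^\top h|\ge1$. Let task 1 have labels $f(x_t)$, and select it at every step. By the standard online-to-batch conversion, it suffices to simulate the remaining feedback from examples of $f$.

In setting 1 there is nothing to simulate.

In setting 2, take $K=n+1$. Give the other tasks the label vector $s_th(x_t)$, where $s_t$ is a fresh uniform sign. The sequence is diverse with $\lambda_t=s_t/\sqrt K$. Any one of these labels is a uniform sign independent of everything else that the learner sees.

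In setting 3, take $b_i=Mu+g_i$ with standard Gaussian $g_i$ and $M=n+\sqrt{2n\ln(100K)}$. With probability at least $0.99$, all $i$ satisfy $\sqrt n\,\|g_i\|<M$. On this event every task agrees with $f$ on every instance.

In setting 4, take $b_i=\gamma_iu$ with scalar standard Gaussians $\gamma_i$. Each task is $f$ multiplied by a fixed random sign. $\blacksquare$

Settings 3 and 4 are the two cases most favorable to linear multitask Perceptrons: reference vectors that are relatively close, and reference vectors of low rank. With a shared hidden layer, the computational benefit comes from disagreement among the tasks.

## 7. Conclusions and Open Problems

We have shown that diverse binary tasks over shared hidden units can be learned efficiently on adversarial instances. The only addition to the adversarially chosen task protocol is two random labels per mistake. Several questions remain.

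1. The second lower bound in Proposition 10 uses a common random sign. For centered Gaussian tasks we do not know whether one extra label suffices. We also do not know whether extra labels are needed when the active task is itself random.
2. Our bounds for threshold units are polynomial in the inverse margin $\Gamma$. Can they be made polynomial in $\ln\Gamma$?
3. Our bound on $c_D$ grows exponentially with the depth. Is there a bound polynomial in $D$ with a constant number of labels per mistake?
4. What is the smallest number of random tasks for which efficient learning is possible?

## Appendix A.

**Proof [Lemma 5]** Fix $q$ and condition on $(a_i,\rho_i)$. Negating the component of $\xi_i$ orthogonal to $q$ preserves both its distribution and the label. Hence the mean of $\xi_i\,\mathrm{SGN}(b_i^\top q)$ is a multiple of $q$. Put $\zeta=|\xi_i^\top q|$. Averaging over the sign of $\xi_i^\top q$ shows that the multiplier is

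$$\mathbb E\Big[\frac\zeta2\big(\mathrm{SGN}(a_i^\top q+\rho_i\zeta)-\mathrm{SGN}(a_i^\top q-\rho_i\zeta)\big)\Big]\ge\mathbb E\big[\zeta\,\mathbb 1\{|a_i^\top q|<\rho_i\zeta\}\big].$$

We define $\varphi(q)\,q$ to be the mean of the normalized sum in the lemma.

Let $\Delta$ be the supremum over $q$ of the norm of the deviation from this mean. Symmetrization with independent signs $\epsilon_i$ gives

$$\mathbb E\,\Delta\le\frac2K\,\mathbb E\sup_q\Big\|\sum_{i\in S}\epsilon_i\,\xi_i\,\mathrm{SGN}(b_i^\top q)\Big\| .$$

Condition on the triples. By Sauer's lemma there are at most $(K+1)^n$ label patterns. For each pattern the norm has mean at most $\sqrt K$, and changing one $\epsilon_i$ changes it by at most $2$. The bounded differences inequality and the usual bound on a maximum of subgaussian variables give

$$\mathbb E\,\Delta\le\frac{2+2\sqrt{2n\ln(K+1)}}{\sqrt K}.$$

Changing one triple changes $\Delta$ by at most $2/K$. With probability at least $1-\eta$, therefore, $\Delta\le\mathbb E\,\Delta+\sqrt{2\ln(1/\eta)/K}\le\delta_K$. $\blacksquare$

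For Theorem 7 we use the following facts from Lovász and Vempala (2007, Lemma 5.5 and Theorem 5.14). Let $f$ be a centered log-concave density on $\mathbb R^n$ with identity covariance.

- For $\|w\|\le1/9$ we have $f(w)\ge2^{-n}f(0)$. For all $w$ we have $f(w)\le2^{2n+4}f(0)$.
- If $n=1$, then $f\le1$ and $f(0)\ge1/8$.

In dimension one, the distribution function $F$ and its complement are log-concave. So $f/(1-F)$ is nondecreasing and $f/F$ is nonincreasing. Comparing with their values at $0$ gives

$$f\ge\tfrac18\min\{F,1-F\}. \tag{9}$$

**Proof [Theorem 7]** First suppose that $\Sigma=I$, and let $\bar b$ be the mean of $\mu$. Put

$$\beta=\frac{p^{3/2}}{8n},\qquad\rho=\frac\beta9,\qquad a=\bar b+(1-\beta)(b'-\bar b),$$

where $b'\sim\mu$. Let $\xi$ be an independent uniform unit vector, and let $f$ be the density of $b'-\bar b$.

If $w=(1-\beta)w'+\beta\xi/9$, then log-concavity and the first fact give

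$$f(w)\ge f(w')^{1-\beta}f(\xi/9)^\beta\ge2^{-(3n+4)\beta}f(w').$$

Since $n\ge2$, the density of $a+\rho\xi-\bar b$ at $w$ is therefore at most

$$(1-\beta)^{-n}\,2^{(3n+4)\beta}f(w)\le\tfrac87\,2^{5/8}f(w)\le2f(w).$$

Thus $\mu$ is an equal mixture of the law of $a+\rho\xi$ and another distribution. We obtain the representation required by Lemma 5 by setting $\rho_i=0$ on the second component.

Let $q$ be a unit vector for which both labels have probability at least $p$. The variable $X=(b'-\bar b)^\top q$ is centered and log-concave, with unit variance. Both of its tails at $t_0=-\bar b^\top q$ are at least $p$, so $|t_0|\le p^{-1/2}$ by Chebyshev's inequality.

Fix $\zeta=|\xi^\top q|$. Since $a^\top q=(1-\beta)X-t_0$, we have $|a^\top q|<\rho\zeta$ whenever $X$ lies in the open interval of radius $\rho\zeta$ around $t_0/(1-\beta)$. Every point of this interval is within $2\beta p^{-1/2}+\rho\le p/2$ of $t_0$. The density of $X$ is at most $1$, so both tails are at least $p/2$ throughout the interval. By (9) the density there is at least $p/16$. The interval thus has probability at least $p\rho\zeta/8$.

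Using $\mathbb E\,\zeta^2=1/n$, the mixture weight $1/2$, and $|S|\ge K/2$, we conclude that

$$\varphi(q)\ge\frac{p\rho}{32n}=\frac{p^{5/2}}{2304\,n^2}.$$

For general $\Sigma$, apply this argument to the vectors $\Sigma^{-1/2}b_i$ and the direction $q=\Sigma^{1/2}h/\|\Sigma^{1/2}h\|$. The labels are unchanged. Multiply the resulting matrix $C$ on the left by $\sqrt\sigma\,\Sigma^{-1/2}$, which has spectral norm $1$. The error remains at most $\delta_K$, and the scale becomes

$$\lambda_t=\frac{\varphi(q)\sqrt\sigma}{\|\Sigma^{1/2}h(x_t)\|}\ge\frac{\varphi(q)}{\sqrt{\chi n}}\ge\lambda .$$

Finally, neither $\lambda$ nor $H$ depends on $K$. Hence $\delta_K\le\lambda^2/(24H)$ for all $K$ above the stated polynomial. $\blacksquare$
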